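# The Exact Worst-Case Stepsize Threshold of Shortest Path Value Iteration for Average Cost Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas's value iteration method applies to finite average cost problems with a state that is reached under all policies. It is known to converge geometrically when its stepsizes stay between two sufficiently small positive constants. We find the exact threshold for the upper constant over all problems in which the mean return time to that state is at most $M$ and the mean hitting times are at most $N\ge M$. Below the threshold, every stepsize sequence with infinite sum gives convergence, at an explicit geometric rate if the stepsizes are bounded away from zero. Above it, a periodic sequence gives divergence on a two-state problem. The thresholds of both the Jacobi and the Gauss–Seidel version exceed $\kappa/(M(N+1))$ and are asymptotic to $\kappa/(MN)$ as $M\to\infty$, where $\kappa\approx3.0448$. We also give a normalized stepsize rule that attains the convergence ratio $1-1/(2N)$, using only $N$ and a bound on the initial error.

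**Key words.** dynamic programming, average cost, value iteration, stepsize, Gauss–Seidel method

**AMS subject classifications.** 90C40, 49L20, 93D20

## 1. Introduction

Let a controlled Markov chain have states $1,\dots,n$, finite control sets $U(i)$, transition probabilities $p_{ij}(u)$, and stage costs $g(i,u)$. The objective is to minimize the long-run expected cost per stage. As in Bertsekas [Ber98], we impose the following condition.

*Assumption 1:* Under every stationary policy the chain has a single recurrent class, and this class contains state $n$.

Let $N_\mu(i)$ be the mean of the first positive time at which $n$ is visited, starting from $i$ under the stationary policy $\mu$. Put

$$F_i(h)=\min_{u\in U(i)}\Big[g(i,u)+\sum_{j<n}p_{ij}(u)h(j)\Big].$$

Treating arrival at $n$ as termination gives a stochastic shortest path problem in which all policies terminate. We use two standard consequences (see [BeT96], [Ber98]). First, the optimal average cost $\lambda^*$ does not depend on the initial state, and the optimal cost vector $h^*$ of the shortest path problem with stage costs $g-\lambda^*$ satisfies

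$$h^*(i)=F_i(h^*)-\lambda^*\quad\text{for all } i,\qquad h^*(n)=0.\tag{1}$$

Second, $v(i)=\max_\mu N_\mu(i)$ and $\underline v(i)=\min_\mu N_\mu(i)$ are finite and satisfy

$$v(i)=1+\max_{u}\sum_{j<n}p_{ij}(u)v(j),\qquad \underline v(i)=1+\min_{u}\sum_{j<n}p_{ij}(u)\underline v(j).\tag{2}$$

The method of [Ber98] solves (1) by combining either the Jacobi update

$$h^{k+1}(i)=F_i(h^k)-\lambda^k,\qquad i=1,\dots,n,\tag{3}$$

or the Gauss–Seidel update

$$h^{k+1}(i)=F_i\big(h^{k+1}(1),\dots,h^{k+1}(i-1),h^k(i),\dots,h^k(n)\big)-\lambda^k,\qquad i=1,\dots,n,\tag{4}$$

with

$$\lambda^{k+1}=\lambda^k+\gamma_kh^{k+1}(n).\tag{5}$$

Propositions 1 and 3 of that paper state that each problem has some $\bar\gamma>0$ such that $(h^k,\lambda^k)\to(h^*,\lambda^*)$ geometrically whenever $0<\underline\gamma\le\gamma_k\le\bar\gamma$. They specify neither $\bar\gamma$ nor the rate, and stepsize selection is left there as a research question.

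We determine how large $\bar\gamma$ can be, given bounds on the hitting times. For real $1\le M\le N$, let $\mathcal P(M,N)$ be the class of problems, with any number of states and controls, that satisfy Assumption 1 and

$$v(n)\le M,\qquad v(i)\le N\quad\text{for all }i.$$

Set

$$\alpha=1-\frac1N,\qquad \beta=\begin{cases}1-1/M&\text{for the Jacobi version,}\\ \alpha(1-1/M)&\text{for the Gauss–Seidel version,}\end{cases}$$

and define the two averages

$$Y(z,w)=(1-\beta)z+\beta w,\qquad S(z,w)=(1-\alpha)z+\alpha w.$$

For $\gamma>0$ consider the *test recursion*

$$z_{k+1}=z_k-\gamma M\,Y(z_k,w_k),\qquad w_{k+1}=S(z_k,w_k),\qquad z_0=w_0=1.\tag{6}$$

Let $m$ be the first index with $z_{m+1}\ge z_m$, and call $\rho(\gamma)=-z_m$ the *overshoot*. If there is no such index, put $m=\infty$ and $\rho(\gamma)=0$. Our main result is that

$$\Gamma=\min\{\gamma>0:\rho(\gamma)=1\}\tag{7}$$

is the exact threshold for each version. If $\bar\gamma<\Gamma$, the convergence theorem of [Ber98] holds for every problem in $\mathcal P(M,N)$, with an explicit rate. If $\bar\gamma>\Gamma$, it fails for a two-state problem in the class. Thus the worst case involves neither many states nor any choice of controls.

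We also show that $\bar\gamma=3/(M(N+1))$ is always admissible, and that the constant 3 can be raised to $\kappa\approx3.0448$ but no further. For comparison, on a deterministic cycle of length $n$ the Jacobi analysis in [Ber98] needs $\bar\gamma<4/n^3$, and its rate bound takes at least order $n^5$ iterations to halve the error. Our results allow $\bar\gamma=3/(n(n+1))$, and they give $O(n)$ iterations with the stepsize $1/(2n^2)$.

Later work on the method includes a two-time-scale Q-learning version [ABB01], acceleration operators [ShL08], and an extension to risk-sensitive costs based on local contraction estimates [APS26]. To our knowledge, the sharp stepsize range has not been determined before. The nonasymptotic rates in [LeR25] concern different iterations, namely relaxed and anchored forms of ordinary and relative value iteration.

Under Assumption 1 one can also transform the problem into a discounted one [AkG13], [FeH15], [AGQS19]. This requires the vector $v$, or a supersolution of its equation in (2). With $v$ itself the resulting contraction has modulus at most $1-1/N$, which is better than the rates proved here. We show that (3)–(5) attains the same order without such a vector if the stepsize is suitably normalized.

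Several ideas in the proofs come from elsewhere. Weighting errors by hitting times is standard [BeT96], [AkG13]. Deciding the stability of a family of equations from one solution of one member is the test equation method for scalar delay equations [MaC13], which goes back to the $3/2$ theorems of Myshkis and Yorke (see [Yor70]). Worst-case trajectories are used similarly for planar switched systems [HoM03]. The step specific to our problem is a choice of weights that change with the iterates. It reduces the nonlinear iteration to two scalar inequalities, with no loss in the worst case.

Section 2 treats the Jacobi version and section 3 the Gauss–Seidel version. Section 4 evaluates the thresholds, gives examples, and analyzes the normalized stepsize.

## 2. Threshold analysis

We measure the error by

$$E_k=\max\Big\{|\lambda^k-\lambda^*|,\ \max_i\frac{|h^k(i)-h^*(i)|}{v(i)}\Big\},$$

and we write $L=\underline v(n)\in[1,M]$ for the smallest mean return time to $n$.

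We begin with the test recursion. Its matrix is

$$A_\gamma=\begin{pmatrix}1-\gamma M(1-\beta)&-\gamma M\beta\\ 1-\alpha&\alpha\end{pmatrix}.$$

Put $y_k=Y(z_k,w_k)$, $d_k=w_k-z_k$, and $\Delta_k=z_k-z_{k+1}=\gamma My_k$. Then $m\ge1$ is the first index with $y_m\le0$, and

$$d_0=0,\qquad d_{k+1}=\alpha d_k+\Delta_k,\qquad w_k-w_{k+1}=d_k/N.\tag{8}$$

The first lemma uses only $0\le\beta\le\alpha$, so it applies to both versions.

**LEMMA 1.**

(a) *For $0\le k<m$ we have $d_{k+1}\ge\Delta_k>0$, $\ 0<y_k\le w_{k+1}\le w_k\le1$, and $\Delta_{k+1}\le\Delta_k$.*

(b) *If $m<\infty$, then $\rho=\rho(\gamma)$ satisfies $0\le\rho\le\gamma MN$ and $(m-1)\rho\le2N$.*

(c) *If $m<\infty$, let $\varphi$ be the piecewise linear function on $[-\rho,1]$ with $\varphi(z_k)=w_k$ for $0\le k\le m$. Then $\varphi$ is positive, nondecreasing, and concave, and $z\le\varphi(z)\le1$.*

(d) *The function $\rho(\cdot)$ is continuous, and $\rho(\gamma)=\gamma M-1$ when $\gamma M(1-\beta)\ge1$.*

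*Proof.* (a) By (8), $d_k\ge0$ for $k\le m$. So both $z_k$ and $w_k$, and hence $y_k$, are nonincreasing up to index $m$. Also $y_k=z_k+\beta d_k\le z_k+\alpha d_k=w_{k+1}$. The assertions follow.

(b) We have $z_m\le y_m\le0$. Let $j$ be the first index with $z_j\le0$. Then $w_{k+1}\le\alpha w_k$ for $j\le k<m$, so

$$\rho\le\sum_{k=j-1}^{m-1}\Delta_k\le\gamma M\sum_{k=j-1}^{m-1}w_{k+1}\le\frac{\gamma M}{1-\alpha}=\gamma MN.$$

By (8) and (a), the increments $\sigma_k=d_{k+1}-d_k$ satisfy $\sigma_{k+1}\le\alpha\sigma_k$ for $k<m$. Hence their positive parts $\sigma_k^+$ are nonincreasing, and once an increment is nonpositive the later ones are too. Let $k\le m$. If $\sigma_0,\dots,\sigma_{k-1}$ are all positive, then

$$d_k=\sum_{l<k}\sigma_l^+\ge\frac km\sum_{l<m}\sigma_l^+\ge\frac kmd_m.$$

Otherwise $d_k\ge d_m$. Since $d_m=w_m+\rho\ge\rho$, in both cases $d_k\ge k\rho/m$. Therefore

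$$N\ge N(1-w_m)=\sum_{k<m}d_k\ge\frac{(m-1)\rho}{2}.$$

(c) Only concavity does not follow directly from (a), and for this we may assume $m\ge2$. Then $y_1=1-\gamma M(1-\beta)>0$, so

$$\det A_\gamma=\alpha y_1+\gamma M\beta(1-\alpha)\ge0.$$

The edge vectors $f_k=(z_k-z_{k+1},\,w_k-w_{k+1})'$ satisfy $f_{k+1}=A_\gamma f_k$, with $f_0=(\Delta_0,0)'$ and $f_1=(\Delta_1,\Delta_0/N)'$. Thus

$$\det(f_k,f_{k+1})=(\det A_\gamma)^k\Delta_0^2/N\ge0.$$

The slopes of the edges are therefore nondecreasing in $k$, that is, nonincreasing in $z$.

(d) If $\gamma M(1-\beta)\ge1$, then $m=1$, which gives the formula. If $\beta=0$, then $\rho(\gamma)=\max\{0,\gamma M-1\}$, which is continuous.

Let $\beta>0$, fix $\gamma$, and note that each $z_k$ and $y_k$ is a polynomial in the stepsize. If $m=\infty$, then $m(\gamma')\to\infty$ as $\gamma'\to\gamma$, and (b) gives $\rho(\gamma')\to0$. If $m<\infty$ and $y_m<0$, then $m$ is locally constant. If $y_m=0$, then $z_{m+1}=z_m$ and $y_{m+1}=-\beta d_m/N<0$, so $m(\gamma')\in\{m,m+1\}$ near $\gamma$. In each case $\rho$ is continuous at $\gamma$. □

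By (b) and (d), the minimum in (7) exists, and $\rho<1$ on $(0,\Gamma)$.

Next we reduce the algorithm to two dimensions. Write $x_k=\lambda^k-\lambda^*$.

**LEMMA 2.** *Apply (3), (5), with any stepsizes, to a problem in $\mathcal P(M,N)$. There are vectors $b^k$, with $b^0=v$ and $\underline v\le b^k\le v$, such that*

$$s^k(i)=\frac{h^*(i)-h^k(i)}{b^k(i)},\qquad r_k=\max\Big\{x_k,\ \max_is^k(i)\Big\}$$

*satisfy*

$$s^{k+1}(i)\le S(x_k,r_k)\quad\text{for all }i,\qquad s^{k+1}(n)\le Y(x_k,r_k).\tag{9}$$

*The same inequalities hold with $x$, $s$, $r$ replaced by $-x$, $-s$, $\tilde r$, where $\tilde r_k=\max\{-x_k,\max_i(-s^k(i))\}$.*

*Proof.* The difference $F_i(h^*)-F_i(h^k)$ lies between the minimum and the maximum over $u$ of $\sum_{j<n}p_{ij}(u)(h^*(j)-h^k(j))$. By (1) and (3), some convex combination $(q_{ij}^k)_j$ of the rows $(p_{ij}(u))_j$ therefore satisfies

$$h^*(i)-h^{k+1}(i)=x_k+\sum_{j<n}q_{ij}^k\big(h^*(j)-h^k(j)\big).\tag{10}$$

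Define $b^0=v$ and

$$b^{k+1}(i)=1+\sum_{j<n}q_{ij}^kb^k(j).\tag{11}$$

By (2) and induction, $\underline v\le b^k\le v$. Subtracting $x_k$ times (11) from (10) gives

$$s^{k+1}(i)-x_k=\sum_{j<n}\frac{q_{ij}^kb^k(j)}{b^{k+1}(i)}\big(s^k(j)-x_k\big).\tag{12}$$

The coefficients are nonnegative and add up to $1-1/b^{k+1}(i)$. This sum is at most $\alpha$, and for $i=n$ it is at most $1-1/M=\beta$. Each difference on the right is at most $r_k-x_k\ge0$, which proves (9). Changing signs in (12) proves the last assertion. □

Since $h^*(n)=0$, we have $h^{k+1}(n)=-b^{k+1}(n)s^{k+1}(n)$. For $\gamma_k\ge0$, put $\eta_k=\gamma_kb^{k+1}(n)\in[L\gamma_k,M\gamma_k]$. Then (5) and (9) yield

$$x_k\le r_k,\qquad x_{k+1}\ge x_k-\eta_kY(x_k,r_k),\qquad r_{k+1}\le\max\{x_{k+1},\,S(x_k,r_k)\}.\tag{13}$$

The reflected pairs $(-x_k,\tilde r_k)$ also satisfy (13). These relations are preserved when all the pairs are multiplied by a positive constant.

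The last lemma shows that the test trajectory is a barrier for (13).

**LEMMA 3.** *Fix $\gamma$ with $m<\infty$, and let*

$$\Omega=\{(x,r):-\rho(\gamma)\le x\le1,\ r\le\varphi(x)\}.$$

*Suppose that (13) holds with $0\le\eta_k\le\gamma M$, and that $(x_k,r_k)\in\Omega$. Then $x_{k+1}\ge-\rho(\gamma)$. If also $x_{k+1}\le1$, then $(x_{k+1},r_{k+1})\in\Omega$.*

*Proof.* Interpolate the test sequences linearly to functions $z(\tau)$ and $w(\tau)$ on $[0,m+1]$. Since (6) is linear, $A_\gamma$ maps $(z(\tau),w(\tau))$ to $(z(\tau+1),w(\tau+1))$ for all $\tau\in[0,m]$. The function $w$ is nonincreasing. The function $z$ decreases on $[0,m]$ and is nondecreasing on $[m,m+1]$.

Choose $\tau\in[0,m]$ with $x_k=z(\tau)$, so that $r_k\le w(\tau)$, and put $\tau'=\min\{\tau+1,m\}$. By (13),

$$x_{k+1}\ge z(\tau)-\eta_kY\big(z(\tau),w(\tau)\big).$$

The right side is a convex combination of $z(\tau)$ and $z(\tau+1)$, and both are at least $z(\tau')$. Hence $x_{k+1}\ge z(\tau')\ge-\rho(\gamma)$. If $x_{k+1}\le1$, then

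$$S(x_k,r_k)\le w(\tau+1)\le w(\tau')=\varphi(z(\tau'))\le\varphi(x_{k+1}).$$

Since also $x_{k+1}\le\varphi(x_{k+1})$, relation (13) gives $r_{k+1}\le\varphi(x_{k+1})$. □

We can now identify the threshold.

**PROPOSITION 1.** *Let $1\le M\le N$, and consider the Jacobi iteration (3), (5), with $\Gamma$ given by (7).*

(a) *Let $0<\bar\gamma<\Gamma$. For every problem in $\mathcal P(M,N)$, every initial condition, and all stepsizes $\gamma_k\in[0,\bar\gamma]$ with $\sum_k\gamma_k=\infty$, we have $E_k\to0$. If in addition $\gamma_k\ge\underline\gamma>0$ for all $k$, then*

$$E_k\le5\Big(\frac{1+\bar\rho}{2}\Big)^{\lfloor k/K\rfloor}E_0,\qquad K=11N+\frac{2}{L\underline\gamma},\tag{14}$$

*where $\bar\rho=\max\{1/2,\rho(\bar\gamma)\}<1$.*

(b) *There is a problem in $\mathcal P(M,N)$, with two states and one policy, such that for every $\bar\gamma>\Gamma$ some periodic sequence of stepsizes in $(0,\bar\gamma]$ makes the iterates unbounded for almost every initial condition.*

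*Proof.* (a) By Lemma 1(d), there is $\gamma\ge\bar\gamma$ with $\rho(\gamma)=\bar\rho$. We use the test recursion, $\varphi$, and $\Omega$ that belong to this $\gamma$. Lemma 1(b) gives $m\le4N+1$. Put

$$R_k=\max\{r_k,\tilde r_k\}=\max\Big\{|x_k|,\ \max_i|s^k(i)|\Big\},\qquad \bar R_l=\sup_{k\ge l}R_k.$$

Then $E_k\le R_k$ and $E_0=R_0$. If $E_0=0$ the iterates are constant, so assume $E_0>0$.

*Step 1: boundedness.* We show that $\bar R_0\le5E_0$. Rescale so that $R_0=1/5$. By Lemma 1(c) and $\bar\rho\ge1/2$,

$$\varphi(x)\ge\frac{x+\bar\rho}{1+\bar\rho}\ge\frac15\qquad\text{for }|x|\le\frac15.$$

So $(x_0,r_0)$ and $(-x_0,\tilde r_0)$ lie in $\Omega$. Whenever both pairs lie in $\Omega$ at time $k$, the first assertion of Lemma 3 gives $|x_{k+1}|\le\bar\rho<1$. The second then places both pairs in $\Omega$ at time $k+1$. Hence $R_k\le1$ for all $k$.

*Step 2: contraction.* Given $l$, let $l_1=l+m+\lceil2N\rceil$, let $l_2$ be the first index with

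$$L\sum_{k=l_1}^{l_2-1}\gamma_k\ge2,$$

and let $l_3=l_2+\lceil N\rceil$. We show that

$$\bar R_{l_3}\le\frac{1+\bar\rho}{2}\,\bar R_l.\tag{15}$$

This is trivial if $\bar R_l=0$. Otherwise shift time and rescale so that $l=0$ and $\bar R_0=1$.

Suppose that $(x_k,r_k)\notin\Omega$ for all $0\le k\le l_2$. Define

$$\hat z_k=z_{\min\{k,m\}},\qquad \hat w_0=1,\qquad \hat w_{k+1}=S(\hat z_k,\hat w_k).$$

These follow the test recursion up to time $m$, after which $\hat w_k$ decreases toward $-\bar\rho$. In particular $-\bar\rho\le\hat w_k\le\varphi(\hat z_k)$. We claim that

$$r_k\le\hat w_k\quad\text{and}\quad x_k<\hat z_k\qquad\text{for }0\le k\le l_2.\tag{16}$$

The first inequality implies the second, because $x_k\ge\hat z_k$ would put $(x_k,r_k)$ in $\Omega$. The first inequality holds at $k=0$. If both hold at some $k<l_2$, then $S(x_k,r_k)\le\hat w_{k+1}$. By (13), $r_{k+1}>\hat w_{k+1}$ would then force $r_{k+1}=x_{k+1}\in(-\bar\rho,1]$, and such a pair is in $\Omega$. This proves (16).

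For $l_1\le k\le l_2$ we have $\alpha^{k-m}\le e^{-2}<1/6$, and so

$$Y(x_k,r_k)\le r_k\le\hat w_k\le-\bar\rho+\frac{1+\bar\rho}{6}\le-\frac14.$$

By (13), $x_{k+1}\ge x_k+L\gamma_k/4$ for these $k$. Therefore $x_{l_2}\ge-1+1/2\ge-\bar\rho=\hat z_{l_2}$, which contradicts (16).

So the pair enters $\Omega$ by time $l_2$. Since $x_k\le1$ throughout, it stays there by Lemma 3. The same argument applies to the reflected pair, so $|x_k|\le\bar\rho$ for all $k\ge l_2$. The last relation in (13) and its reflection now give

$$R_{l_2+j}\le\bar\rho+\alpha^j(1-\bar\rho),\qquad j\ge0.$$

As $\alpha^{\lceil N\rceil}<1/2$, this proves (15).

*Step 3: conclusion.* Repeated use of (15) shows that $E_k\to0$. If $\gamma_k\ge\underline\gamma$, then

$$l_3-l\le(4N+1)+(2N+1)+\Big(\frac2{L\underline\gamma}+1\Big)+(N+1)\le K,$$

and (14) follows from Steps 1 and 2.

(b) Take $n=2$, zero costs, and the transition matrix

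$$\begin{pmatrix}1-1/N&1/N\\ (M-1)/N&1-(M-1)/N\end{pmatrix}.\tag{17}$$

Then $v(1)=N$, $v(2)=M$, $\lambda^*=0$, and $h^*=0$. With $\xi_k=-h^k(1)/N$, iteration (3) reads

$$\xi_{k+1}=S(\lambda^k,\xi_k),\qquad -h^{k+1}(2)=\lambda^k+(M-1)\xi_k=MY(\lambda^k,\xi_k).$$

Thus step $k$ multiplies $(\lambda^k,\xi_k)'$ by $A_{\gamma_k}$.

Let $m$ and $y_k$ refer to the test recursion with $\gamma=\Gamma$, and put $C=A_{\bar\gamma}A_\Gamma^{m-1}$. The first coordinate of $C(1,1)'$ is

$$\zeta=-1-(\bar\gamma-\Gamma)My_{m-1}<-1.$$

As $j\to\infty$, $A_0^j$ tends to the map $\Pi:(z,w)\mapsto(z,z)$, and $\Pi C$ has the eigenvector $(1,1)'$ with eigenvalue $\zeta$. By continuity of the spectral radius, we can choose first $j$ large and then $\epsilon\in(0,\Gamma)$ small so that $A_\epsilon^jC$ has spectral radius greater than 1.

Now repeat the following block of stepsizes: $\Gamma$ taken $m-1$ times, $\bar\gamma$ once, and $\epsilon$ taken $j$ times. The initial conditions with bounded iterates form a proper subspace. □

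The proof of (a) used only $\rho(\bar\gamma)<1$. Together with (b), this shows that $\rho(\gamma)<1$ *if and only if* $\gamma<\Gamma$. A proposed stepsize bound can therefore be tested with the recursion (6) alone.

## 3. Threshold analysis of the Gauss–Seidel version

In this section $\beta=\alpha(1-1/M)$, and $Y$, $\rho$, and $\Gamma$ are defined with this value. The extra factor $\alpha$ appears because state $n$ is updated last.

**LEMMA 4.** *With this value of $\beta$, Lemma 2 holds for the iteration (4), (5).*

*Proof.* Equation (10) holds with $h^{k+1}(j)$ in place of $h^k(j)$ for $j<i$. Define $b^0=v$ and

$$b^{k+1}(i)=1+\sum_{j<i}q_{ij}^kb^{k+1}(j)+\sum_{i\le j<n}q_{ij}^kb^k(j).$$

Induction on $k$ and $i$, using (2), gives $\underline v\le b^k\le v$. In place of (12) we obtain

$$s^{k+1}(i)-x_k=\sum_{j<i}\frac{q_{ij}^kb^{k+1}(j)}{b^{k+1}(i)}\big(s^{k+1}(j)-x_k\big)+\sum_{i\le j<n}\frac{q_{ij}^kb^k(j)}{b^{k+1}(i)}\big(s^k(j)-x_k\big).$$

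The coefficients are again nonnegative, with sum $1-1/b^{k+1}(i)\le\alpha$. Induction on $i$ gives $s^{k+1}(i)-x_k\le\alpha(r_k-x_k)$. For $i=n$ the second sum is empty and the coefficients add up to at most $1-1/M$. Hence

$$s^{k+1}(n)-x_k\le(1-1/M)\,\alpha\,(r_k-x_k)=\beta(r_k-x_k).$$

This is (9). The reflected inequalities follow by changing signs. □

**PROPOSITION 2.** *Both parts of Proposition 1 hold for the Gauss–Seidel iteration (4), (5), with $\rho$ and $\Gamma$ defined by $\beta=\alpha(1-1/M)$.*

*Proof.* Lemma 4 yields (13), and the proof of part (a) applies unchanged. For part (b) use the problem (17). We still have $\xi_{k+1}=S(\lambda^k,\xi_k)$, and now

$$-h^{k+1}(2)=\lambda^k+(M-1)\xi_{k+1}=M\lambda^k+(M-1)\alpha(\xi_k-\lambda^k)=MY(\lambda^k,\xi_k).$$

So step $k$ is again multiplication by $A_{\gamma_k}$, and the same construction gives divergence. □

Since $r_k\ge x_k$, the Gauss–Seidel iterates also satisfy (9) with the larger, Jacobi value of $\beta$. They therefore converge below the Jacobi threshold. By part (b), the Gauss–Seidel threshold is at least as large as the Jacobi threshold.

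## 4. Stepsize selection and examples

For $c>1/4$ let

$$T(c)=\frac{\pi-\arctan\sqrt{4c-1}}{\sqrt{c-1/4}}.$$

This function decreases from $\infty$ to 0, so the equation $\ln c=T(c)$ has a unique root $\kappa$. We have $3<\kappa<4$, and numerically $\kappa\approx3.0448$.

**PROPOSITION 3.** *For both versions of the method and all $1\le M\le N$:*

(a) *$\Gamma=2/M$ if $\beta\le1/2$, and in particular if $M\le2$.*

(b) *$\Gamma>\dfrac{\kappa}{M(N+1)}$.*

(c) *$MN\,\Gamma\to\kappa$ as $M\to\infty$, uniformly in $N\ge M$.*

*Proof.* (a) Lemma 1(d) gives $\rho(2/M)=1$. Let $\gamma<2/M$ and $a=\gamma M(1-\beta)$. If $a\ge1$, then $\rho(\gamma)=\gamma M-1<1$. If $a<1$, then $\gamma M\beta\le a$ and $w_k\le1$ give

$$1+z_{k+1}\ge(1-a)(1+z_k),\qquad k<m,$$

so again $\rho(\gamma)<1$.

For the other two parts we compare (6) with the system

$$\dot Z=-cW,\qquad \dot W=Z-W,\qquad Z(0)=W(0)=1.\tag{18}$$

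With $\omega=\sqrt{c-1/4}$, its solution satisfies

$$W(t)=e^{-t/2}\Big(\cos\omega t+\frac{\sin\omega t}{2\omega}\Big),\qquad \dot W(t)=-\frac c\omega e^{-t/2}\sin\omega t.$$

The first zero of $W$ is $T=T(c)$, and $\sin\omega T=\omega/\sqrt c$. So $Z$ decreases strictly on $[0,T]$, from 1 to

$$Z(T)=\dot W(T)=-\sqrt{c\,e^{-T(c)}}.$$

It follows that $Z(T)^2\le c/\kappa$ if $c\le\kappa$, and that $Z(T)<-1$ if $c>\kappa$.

(b) For $N\le2$ the claim follows from (a) and $\kappa<4$. Let $N>2$, put $c=\kappa N/(N+1)$, and suppose that $\Gamma MN\le c$. Consider (6) with $\gamma=\Gamma$, so that $z_m=-1$. Let $P_k=c\,w_kw_{k+1}$, and let $Q$ be the piecewise linear function on $[-1,1]$ with $Q(z_k)=z_k^2+P_k$ for $0\le k\le m$.

For $k<m$, Lemma 1(a) gives $\Delta_k\le(c/N)w_{k+1}$. By (8),

$$P_k-P_{k+1}=\frac cNw_{k+1}(d_k+d_{k+1})\ge\Delta_k(d_k+d_{k+1})\ge\Delta_k^2.$$

Adding $z_k^2-z_{k+1}^2=\Delta_k(z_k+z_{k+1})$ to the first inequality shows that $Q'\ge w_k+w_{k+1}>0$ on $(z_{k+1},z_k)$. At a point $z=z_k-\theta\Delta_k$ of this interval,

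$$Q(z)-z^2=P_k-\theta(P_k-P_{k+1})+\theta(1-\theta)\Delta_k^2\le P_k\le\frac c4Q'(z)^2.\tag{19}$$

Since $c<\kappa$, the function $Z$ stays in $[-1,1]$ on $[0,T]$. Put $f=Q(Z)-Z^2-cW^2$ on this interval. Then $f(0)=0$, and except at finitely many points

$$\dot f=cW\big(2W-Q'(Z)\big).$$

Where $f>0$, (19) gives $2W<Q'(Z)$, so $\dot f\le0$. Hence $f(T)\le0$, and

$$Q(-1)\le Q(Z(T))\le Z(T)^2\le\frac{N}{N+1}.$$

On the other hand, $w_{m+1}=\alpha w_m-1/N$. Minimizing over $w_m$, we get

$$Q(-1)=1+c\,w_m\Big(\alpha w_m-\frac1N\Big)\ge1-\frac{c}{4\alpha N^2}=1-\frac{\kappa}{4(N^2-1)}>\frac N{N+1},$$

because $\kappa<4(N-1)$. This contradiction proves (b).

(c) Part (b) supplies the lower bound. For the upper bound, fix $c>\kappa$ and $t_0<T(c)$ with $Z(t_0)<-1$, and take $\gamma=c/(MN)$. Then

$$A_\gamma=I+\frac1N\begin{pmatrix}-c(1-\beta)&-c\beta\\1&-1\end{pmatrix},\qquad 0<1-\beta\le\frac2M.$$

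This is Euler's scheme, with step $1/N\le1/M$, for a linear system whose matrix differs from that of (18) by $O(1/M)$. Hence $z_k=Z(k/N)+O(1/M)$ and $y_k=W(k/N)+O(1/M)$, uniformly for $k\le k_0=\lfloor Nt_0\rfloor$.

For large $M$ it follows that $y_k>0$ for all $k\le k_0$ and that $z_{k_0}<-1$. By (8), the positive quantity $w_k$ then falls by more than $1/N$ at each step from $k_0$ to $m$, so $m$ is finite. Thus $\rho(\gamma)>1$ and $\Gamma<c/(MN)$. □

A convenient constant stepsize is $\gamma_k=1/(2MN)$. Lemma 1(b) then gives $\bar\rho=1/2$, and (14) yields, for both versions,

$$E_k\le5\,(3/4)^{\lfloor kL/(15MN)\rfloor}E_0.\tag{20}$$

*Example 1 (both terms of $K$ are needed).* Let $1\le L\le M\le N$, and use a constant stepsize $\gamma$. Take the problem (17) with $L$ in place of $M$, and define $\beta$ accordingly. Add a state that cannot be entered from the others, stays put with probability $\alpha$, and otherwise moves to the reference state.

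Either version is then a linear iteration with $\alpha$ as an eigenvalue. With $\eta=\gamma L$, its eigenvalues also include the roots of

$$\chi(\zeta)=\big(\zeta-1+\eta(1-\beta)\big)(\zeta-\alpha)+\eta\beta/N.$$

If $\eta\le1/(4N)$, then $\chi(1)=\eta/N>0$ and $\chi(1-2\eta)=\eta\,(2\eta(1+\beta)-1/N)<0$. So in all cases the spectral radius is at least $1-\min\{1/N,\,4L\gamma\}$. When $\bar\rho$ is bounded away from 1, the order $N+1/(L\underline\gamma)$ in (14) therefore cannot be improved.

*Example 2 (the cycle).* Apply the Jacobi version, with a constant stepsize $\gamma$, to the cycle $1\to2\to\dots\to n\to1$ with $n\ge2$ and zero costs. Here $L=M=N=n$. Writing $h^0(i)=-\sum_{j=1}^{n-i}\lambda^{-j}$ for $i<n$, we obtain

$$\lambda^{k+1}=\lambda^k-\gamma\sum_{j=0}^{n-1}\lambda^{k-j}.$$

For $\zeta=e^{\mathrm i\pi/n}$ we have $\sum_{j=0}^{n-1}\zeta^{-j}=2/(1-\zeta^{-1})$. Hence $\lambda^k=\cos(k\pi/n)$ is a solution when

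$$\gamma=\tfrac12|1-\zeta|^2=1-\cos(\pi/n)\le\frac{\pi^2}{2n^2}.$$

So restricting the Jacobi version to constant stepsizes can enlarge its threshold on $\mathcal P(n,n)$ by an asymptotic factor of at most $\pi^2/(2\kappa)<1.63$.

This example also gives the comparison stated in section 1. Suppose that $F$ contracts with modulus $a$ in a weighted sup-norm with weight 1 at state $n$. The weight of state $n-1$ is then at most $a^{n-1}$, so the all-ones vector $\mathbf 1$ has norm at least $a^{1-n}$. The proof of Proposition 1 in [Ber98] requires

$$\gamma<\frac{(1-a)^2}{\|\mathbf 1\|(a+n)}\le\frac{(1-a)^2a^{n-1}}{n}\le\frac4{n^3},$$

and the ratio it guarantees is at least $1-\gamma(1-a)/(2n)\ge1-27/(2n^5)$. The bound (20) instead gains a factor $3/4$ every $15n$ iterations.

Finally, the factor $M/L$ in (20) can be removed by letting the stepsize depend on $h^{k+1}(n)$, with no upper limit. We borrow the normalized, geometrically decreasing steps of Shor and Goffin from subgradient optimization (see [Gof77]).

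**PROPOSITION 4.** *Let Assumption 1 hold, let $N\ge\max_iv(i)$ and $B\ge2E_0$, and put $B_k=B\,(1-1/(2N))^k$. Use (3) or (4), and choose $\gamma_k$ in (5) so that*

$$\lambda^{k+1}=\lambda^k+\frac{B_k}{2N}\operatorname{sgn}h^{k+1}(n),$$

*where $\operatorname{sgn}0=0$. Then $|\lambda^k-\lambda^*|\le B_k$ and $E_k\le2B_k$ for all $k$.*

*Proof.* Apply Lemma 2 or Lemma 4 with $M=N$. Put $D_k=\max_i|s^k(i)-x_k|$ and $\delta_k=B_k/(2N)$, and note that

$$\alpha B_k+\delta_k=B_k-\delta_k=B_{k+1}\ge\delta_k.$$

We prove by induction that $|x_k|\le B_k$ and $D_k\le B_k$. Both hold at $k=0$. If they hold at $k$, then (9) and its reflection give

$$|s^{k+1}(i)-x_k|\le\alpha B_k\qquad\text{for all }i.$$

Hence $D_{k+1}\le\alpha B_k+\delta_k=B_{k+1}$. If $|x_k|\le\alpha B_k$, then likewise $|x_{k+1}|\le B_{k+1}$. Otherwise $s^{k+1}(n)$ has the sign of $x_k$, so $h^{k+1}(n)$ has the opposite sign, and

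$$|x_{k+1}|=\big||x_k|-\delta_k\big|\le\max\{B_k-\delta_k,\delta_k\}=B_{k+1}.$$

This completes the induction, and $E_k\le|x_k|+D_k\le2B_k$. □

If $h^0=0$ and $\min g\le\lambda^0\le\max g$, one may take $B=2(\max g-\min g)$. Indeed, $\lambda^*$ lies in the same interval as $\lambda^0$, and $h^*(i)$ is the expected sum of $g-\lambda^*$ over a period of mean length at most $v(i)$.

## 5. Conclusions

Over the problems with given bounds on mean return and hitting times, the stepsize range of each version of the method of [Ber98] is that of a two-state chain. It ends where the first overshoot of the test recursion equals the initial error. This threshold is a worst case over problems and over time-varying stepsizes, so a particular problem may tolerate more. We have not settled the endpoint $\bar\gamma=\Gamma$ or the exact threshold for constant stepsizes. The analysis also does not cover the variant in [Ber98] that projects $\lambda^k$ onto the Odoni bounds.

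## References

[ABB01] J. Abounadi, D. P. Bertsekas, and V. S. Borkar, *Learning algorithms for Markov decision processes with average cost*, SIAM J. Control Optim., 40 (2001), pp. 681–698.

[AGQS19] M. Akian, S. Gaubert, Z. Qu, and O. Saadi, *Solving ergodic Markov decision processes and perfect information zero-sum stochastic games by variance reduced deflated value iteration*, arXiv:1909.06185, 2019.

[AkG13] M. Akian and S. Gaubert, *Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial*, arXiv:1310.4953, 2013.

[APS26] S. R. Anugu, G. Pang, and N. G. Sassone, *Jacobi-like relative value iteration algorithms for ergodic risk-sensitive control of Markov chains*, arXiv:2607.06863, 2026.

[Ber98] D. P. Bertsekas, *A new value iteration method for the average cost dynamic programming problem*, SIAM J. Control Optim., 36 (1998), pp. 742–759.

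[BeT96] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*, Athena Scientific, Belmont, MA, 1996.

[FeH15] E. A. Feinberg and J. Huang, *On the reduction of total-cost and average-cost MDPs to discounted MDPs*, arXiv:1507.00664, 2015.

[Gof77] J.-L. Goffin, *On convergence rates of subgradient optimization methods*, Math. Programming, 13 (1977), pp. 329–347.

[HoM03] D. Holcman and M. Margaliot, *Stability analysis of second-order switched homogeneous systems*, SIAM J. Control Optim., 41 (2003), pp. 1609–1625.

[LeR25] J. Lee and E. K. Ryu, *Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes*, arXiv:2504.09913, 2025.

[MaC13] V. V. Malygina and K. M. Chudinov, *Stability of solutions to differential equations with several variable delays. I*, Izv. Vyssh. Uchebn. Zaved. Mat., 2013, no. 6, pp. 25–36.

[ShL08] O. Shlakhter and C.-G. Lee, *Acceleration operators in the value iteration algorithms for average reward Markov decision processes*, arXiv:0806.0320, 2008.

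[Yor70] J. A. Yorke, *Asymptotic stability for one dimensional differential-delay equations*, J. Differential Equations, 7 (1970), pp. 189–202.
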